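# Optimal delay for translating neural networks into Boolean networks

Claude

*Autonomous unpublished manuscript*

## Abstract

Ahvonen, Heiman and Kuusisto characterized recurrent floating-point neural networks by Boolean network logic (BNL). For a fixed floating-point format, they translate a network of degree $\Delta$ into a program of linear size that spends $O(\log\Delta)$ rounds on each step of the network. We reduce this delay to $O(\log\log\Delta)$ at linear size and prove that the new bound is optimal, already for one neuron with unit weights. More generally, we determine the optimal delay up to a constant factor for every size budget. When the format varies, we replace their quartic size overhead by one that is almost linear in the length of an encoded float.

In the converse direction, their translation needs a regular activation function and has delay linear in the depth of the program. We show that over any fixed format with subnormal numbers, every non-constant activation function suffices. With at least three digits of precision, linearly many nodes and constant delay are achieved simultaneously.

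## 1 Introduction

This article determines how much time is lost when a neural network is simulated by a Boolean network of comparable size. We use the framework of Ahvonen, Heiman and Kuusisto [1]. A program of *Boolean network logic* (BNL) is a list of rules $X :- \psi$, where $\psi$ is a Boolean formula, and all rules are applied simultaneously in each round. A *general neural network* is a weighted directed graph, possibly with cycles, whose nodes repeatedly apply a piecewise polynomial activation function to a weighted floating-point sum. A translation between the two models must preserve the whole sequence of outputs. Its *computation delay* is the number of rounds spent on one simulated round.

Consider a network with $N$ nodes, $L$ edges and degree $\Delta$, whose activation functions have at most $P$ pieces and order at most $\Omega$. Suppose that its floats have base $\beta$ and at most $r$ digits in both the fraction and the exponent. The main theorem of [1] (Theorem 5.1 there) gives an equivalent program with
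$$
\text{size } O\big((NP\Omega+L)(r^4+r^3\beta+r^2\beta^2+r\beta^3)\big),\qquad
\text{delay } O(\log\Omega\,\log(r\beta)+\log\Delta).
$$
We improve both bounds at once. A parameter $\tau\ge2$ lets us trade size for delay. Put
$$
\lambda_\tau(n)=\log\Big(2+\frac{\log n}{\log\tau}\Big).
$$
This is $O(\log\log n)$ for $\tau=2$, and it is bounded for $\tau=n^\varepsilon$.

**Theorem 5.1.** *Fix $\varepsilon>0$. For every $\tau\ge2$, a general neural network translates to an equivalent BNL-program with*

- *size $O\big(\tau(NP\Omega+L)(r\beta)^{1+\varepsilon}\big)$, and*
- *computation delay $O\big(\min\{\log(\Delta\Omega),\ \log(r\beta)\,\lambda_\tau(\Delta\Omega)\}\big)$.*

Each input float occupies $\Theta(r\beta)$ predicates, so the dependence of the size on the format is optimal up to $\varepsilon$. Our central result shows that the dependence of the delay on $\Delta$ is also optimal for each fixed format.

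**Theorem 5.4.** *For every format, every non-constant activation function $\alpha$ and every $n=4^h$, $h\ge1$, there is a single neuron with $2n$ inputs, unit weights and activation function $\alpha$ such that every equivalent BNL-program with computation delay $T$ has size at least*
$$
n^{1+6000^{-T}}/(60T).
$$

Thus, for a fixed format, the optimal delay at size $O(\tau(N+L))$ is $\Theta(\lambda_\tau(\Delta))$. At linear size it is $\Theta(\log\log\Delta)$ (Theorem 5.9).

In the other direction, Theorem 5.2 of [1] turns a program of size $s$ and depth $d$ into a network with $O(s)$ nodes and delay $O(d)$. The activation function must be *regular*, meaning that it satisfies a list of equations and representability conditions. We replace regularity by a condition that is also necessary, and we remove the dependence on $d$.

**Theorem 5.8.** *Fix a format with subnormal numbers and a non-constant activation function $\alpha$. For every $\tau\ge2$, a BNL-program of size $s$ with rule bodies of size at most $m$ translates to an equivalent general neural network with $\alpha$ at each node, $O(\tau s)$ nodes and edges, and computation delay $O(\lambda_\tau(m))$. If the fraction precision is at least $3$, then the number of nodes is $O(s)$, whatever $\tau$ is.*

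The table summarizes the results for a fixed format and fixed $P,\Omega$.

| Translation | Resources | Delay in [1] | Delay here |
|---|---|---|---|
| NN to BNL | size $O(N+L)$ | $O(\log\Delta)$ | $\Theta(\log\log\Delta)$ |
| NN to BNL | size $O((N+L)\Delta^\varepsilon)$ | $O(\log\Delta)$ | $O(1)$ |
| BNL to NN | $O(s)$ nodes and edges | $O(d)$ | $O(\log(d+2))$ |
| BNL to NN, precision $\ge3$ | $O(s)$ nodes, $O(s^{1+\varepsilon})$ edges | $O(d)$ | $O(1)$ |

Theorems 5.4 and 5.8 use the saturating arithmetic and pairwise summation that are part of the model of [1]. In Theorem 5.8, unlike its counterpart in [1], subnormal numbers are assumed and the constants depend on the format.

**Related work.** The closest work is [1], which gives no lower bounds for its translations. The use of saturation to implement a Boolean connective already appears there. Hwang, Park, Lee and Park [11] exploit rounding to represent arbitrary floating-point functions with many activation functions, and Park et al. [13] extend this to arbitrary summation orders. These are universality results for feedforward networks, under conditions on the activation function. They do not bound the cost of simulating a program in terms of its size. Preto and Finger [15] give polynomial-size representations of ReLU networks with exact arithmetic in Łukasiewicz logic.

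Several of our methods come from circuit complexity. The upper bounds cut a computation into layers of geometrically increasing height. This idea has been used for threshold circuits by Beame, Brisson and Ladner [3], Paturi and Saks [14], and Chen and Tell [6]; see also Allender and Koucký [2]. Our restructuring of formulas follows Spira [16], Brent [5] and tree contraction [12].

The lower bound removes one layer at a time, as in the trade-off of Impagliazzo, Paturi and Saks [10] for threshold circuits computing parity. It also uses Subbotovskaya's shrinkage argument [17], with restrictions adapted to the function at hand (compare [7]). Parity remains parity when arbitrary variables are fixed, whereas a tree of saturating additions loses its shape. The main new ingredient is a potential function that balances this damage against shrinkage.

## 2 Preliminaries

We recall the definitions of [1] in the form that we need. Throughout, $\log$ has base $2$ and $\ln$ has base $e$.

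### 2.1 Boolean network logic

A **BNL-program** has finitely many predicates. Each predicate $X$ has an induction rule $X :- \psi$, whose **body** $\psi$ is built from predicates and $\top$ using $\neg$ and $\wedge$. The value of $X$ in round $t+1$ is the value of $\psi$ in round $t$. In round $0$, the **input predicates** hold the input and the other predicates hold constants given by base rules.

The **size** of a formula or program counts occurrences of predicates, $\top$ and connectives. We write $|\psi|$ for the size of $\psi$. The **depth** of a program is the greatest nesting depth of a body.

A program outputs the values of its **print predicates** in each round in which one of its **attention predicates** is true.

A **De Morgan formula** is a binary tree of $\wedge$ and $\vee$ with literals at the leaves. A body of size $k$ is equivalent to a constant or to a De Morgan formula with at most $k$ leaves. Conversely, such a formula can be written as a body of size $O(k)$.

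### 2.2 Floating-point formats

Let $p,q\ge1$, $\beta\ge2$ and $E=\beta^q-1$. The format $\mathcal F(p,q,\beta)$, of **fraction precision** $p$, consists of the numbers $z\beta^{e-p}$ with integers $|z|<\beta^p$ and $|e|\le E$. A number is represented with the least possible exponent $e$. We write
$$
M=(\beta^p-1)\beta^{E-p},\qquad r=\max\{p,q\},\qquad w=r\beta .
$$
Thus $M$ is the greatest float. Non-zero floats of absolute value below $\beta^{-E-1}$ are **subnormal**.

The operations $\oplus,\ominus,\otimes$ round the exact result to the nearest float. In particular, they saturate at $\pm M$. In a tie, the magnitude is rounded up exactly when the last retained digit is odd. Rounding is monotone and commutes with negation. The **normalized format** omits the subnormal numbers and replaces subnormal results by $0$. Unless stated otherwise, "format" covers both kinds.

A float is encoded by a **word** of $2+(p+q)\beta$ bits, consisting of two sign bits and a one-hot block for each digit.

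The **pairwise sum** $\mathrm{SUM}_n$ pads its $n$ arguments with zeros up to the next power of two and adds them with $\oplus$ along a complete binary tree. The empty sum is $0$. For $i\ge2$, the power $x^i$ is $x^k\otimes x^{i-k}$, where $k$ is the greatest power of two below $i$. A polynomial is evaluated as the pairwise sum of its terms $a_i\otimes x^i$. A **piecewise polynomial function** divides the format into intervals and uses one polynomial on each.

### 2.3 General neural networks

A **general neural network** is a directed graph with linearly ordered nodes. Each edge $(u,v)$ has a weight $c_{uv}$. Each node $v$ has a bias $b_v$ and a piecewise polynomial activation function $\alpha_v$. In round $0$, the input nodes hold the input and the other nodes hold prescribed floats. If $u_1<\dots<u_k$ are the in-neighbours of $v$, then
$$
g_{t+1}(v)=\alpha_v\Big(b_v\oplus \mathrm{SUM}_k\big(g_t(u_1)\otimes c_{u_1v},\dots,g_t(u_k)\otimes c_{u_kv}\big)\Big).
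$$
The network outputs the values of its output nodes whenever some **attention node** is at or above its threshold.

The **degree** $\Delta$ is the greatest in-degree. The parameters $P$ and $\Omega$ are the greatest number of pieces and the greatest polynomial order of an activation function. In asymptotic bounds, we replace $\Delta$ and $\Omega$ by $4$ if they are smaller.

We shall use the following observation twice. A non-constant $\alpha$ cannot be constant on both $[0,M]$ and $[-M,0]$. So there are a sign $\kappa\in\{1,-1\}$ and a float $x_0$ with $\kappa x_0\ge0$ and $\alpha(x_0)\ne\alpha(\kappa M)$. By saturation,
$$
\alpha(x_0\oplus0)\ne\alpha(x_0\oplus\kappa M). \tag{1}
$$

### 2.4 Equivalence

A program encodes floats by their words. A network encodes bits by two distinct floats $\sigma(0),\sigma(1)$. An object $B$ is **equivalent** to an object $A$ with **computation delay** $T$ if the following holds for every input of $A$. Given the encoded input, $B$ outputs exactly in the rounds $Tt$ such that $A$ outputs in round $t$, and it outputs the encoding of the output of $A$.

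One may also prescribe the output rounds externally, as in [1]. Our proofs then apply with the prescribed rounds multiplied by $T$.

When translating a network, we assume that no input node is an attention node. Otherwise a program must perform a comparison before it knows whether to output in round $0$. In that case, our upper bounds hold with outputs in rounds $Tt+T$: the program keeps a copy of the previous state and uses it for printing and attention.

## 3 Translations between formula circuits and BNL

In this section we develop two tools for constructing programs. A **formula circuit** is an acyclic circuit in which each gate is a Boolean formula in the inputs and earlier gates. Each output has its own gate. The **size** of the circuit is the total size of its formulas, and its **depth** is the greatest number of gates on a path.

### 3.1 Iterating a circuit

The first tool uses the one-hot counters of [1].

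**Lemma 3.1.** *Let $F\colon\{0,1\}^n\to\{0,1\}^n$ have a formula circuit of size $s$ and depth $D$, and let $T=D+2$. There is a program of size $O(s)$ with predicates $X_1,\dots,X_n$ that, when initialized to $x$, hold $F^t(x)$ in round $Tt$ and are false in all rounds not divisible by $T$. Its bodies are the gates of the circuit and $O(s)$ formulas of constant size.*

*Proof.* A cycle of predicates $C_0,\dots,C_{T-1}$ makes $C_j$ true exactly in the rounds congruent to $j$ modulo $T$. Introduce predicates $Y_1,\dots,Y_n$ and one predicate for each gate. The body for a gate is its formula, with the $Y_i$ as circuit inputs. If $G_i$ is the $i$th output gate, put
$$
Y_i :- X_i\vee(Y_i\wedge\neg C_0),\qquad X_i :- C_{T-1}\wedge G_i .
$$
Then $X_i$ is false outside the rounds $Tt$. In rounds $Tt+1,\dots,Tt+T$, the predicate $Y_i$ holds the value that $X_i$ had in round $Tt$. By induction, a gate at depth $j$ is correct in rounds $Tt+1+j,\dots,Tt+T$. All gates are therefore correct in round $Tt+T-1$, and their outputs are copied to the $X_i$ in the next round. ∎

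### 3.2 Programs with short rules

In Section 5.3, a body $\psi$ will cost $O(|\psi|^c)$ edges for a constant $c$. The next lemma makes the total cost small.

**Lemma 3.2.** *Fix an integer $c\ge2$, and let $\tau\ge2$. A program of size $s$ with bodies of size at most $m$ has an equivalent program of size $O(s)$ and delay $O(\lambda_\tau(m))$ whose bodies satisfy*
$$
\sum_\psi|\psi|^c=O(\tau s),\qquad \max_\psi|\psi|^c=O(s).
$$

*Proof.* We first show that a De Morgan formula with $n'>k\ge2$ leaves can be rewritten as one with at most $12n'/k$ leaves, each of which is a new gate of size $O(k)$ in the old leaves.

Traverse the formula from the leaves upwards. Mark a node when it has at least $k$ leaves below it that are not below a node already marked. This marks at most $n'/k$ nodes. Also mark the root, and close the marked set under lowest common ancestors. At most $3n'/k$ nodes are now marked.

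The subtree at a child of a marked node contains at most one topmost marked node. Replace that node, if present, by a variable $y$. The resulting piece $\varphi(y)$ has fewer than $k$ other leaves. It is monotone in $y$, so
$$
\varphi(y)\equiv\varphi(0)\vee(\varphi(1)\wedge y).
$$
Make $\varphi(0)$ and $\varphi(1)$ new gates. A piece without $y$ becomes one gate. This gives at most four new leaves per marked node, as required.

Now take a non-constant body, written with $n\le m$ leaves. Apply the contraction repeatedly, with
$$
t_0=1,\qquad k_i=\max\{144,\ \min(\tau t_i,n)^{1/c}\},\qquad t_{i+1}=t_ik_i/12 .
$$
Before stage $i$, the formula has at most $n/t_i$ leaves. Once it has at most $k_i$ leaves, make it a single gate and stop.

The gates created at stage $i$ have total size $O(n/t_i)$. The $c$th powers of their sizes sum to
$$
O(nk_i^{c-1}/t_i)=O(\tau n\,t_i^{-1/c}).
$$
Since $t_i\ge12^i$, the totals over all stages are $O(n)$ and $O(\tau n)$. Every gate $\psi$, including the last, has $|\psi|^c=O(k_i^c)=O(n)$.

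Finally, $t_{i+1}\ge t_i\sqrt{k_i}$. While $\tau t_i<n$, this gives $\tau t_{i+1}\ge(\tau t_i)^{1+1/(2c)}$. Hence $\tau t_i\ge n$ after $O(\lambda_\tau(n))$ stages, and $t_i\ge n$ after at most $2c$ more. The circuit thus has depth $O(\lambda_\tau(m))$.

Do this for all bodies and apply Lemma 3.1. The predicates $X_i$ inherit their base rules and their input, print and attention status from the given program. ∎

## 4 Arithmetic with BNL

In this section we construct formula circuits for the operations of a neuron. Call an operation **cheap** if, for every $\varepsilon>0$, it has formula circuits of depth $O_\varepsilon(1)$ and size $O_\varepsilon(w^{1+\varepsilon})$. A composition of boundedly many cheap operations is cheap.

We use the following standard fact [4, 18]. Comparison, iterated addition, multiplication and division with remainder of binary integers have bounded fan-in circuits of logarithmic depth. Hence each of their output bits has a formula of size polynomial in the input length.

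### 4.1 Integer arithmetic

The next lemma uses familiar techniques: carry lookahead, barrel shifting, and multiplication by evaluation and interpolation.

**Lemma 4.1.** *The following operations on integers with $O(r)$ digits in base $\beta$ are cheap: addition, subtraction, comparison, counting the digits, shifting by a variable number $O(r)$ of places, and multiplication.*

*Proof.* Converting between one-hot and binary digits takes depth $1$ and size $O(r\beta\log\beta)$. We may therefore use binary digits. Signs are handled by case distinction.

Fix a constant $d$. Choose $m\ge2$ with $m=O(r^{1/d})$ so that the lengths and shifts are below $R=m^d=O_d(r)$. Each construction below consists of $O_d(r)$ local steps arranged in $O(d)$ stages. By the standard fact, each local step has formulas of total size $O_d((m\log w)^c)$, where $c$ does not depend on $d$. Taking $d\ge2c/\varepsilon$ then gives the required bound.

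*Addition, subtraction, comparison and length.* Given $R$ symbols from $\{0,1,*\}$, we can find for every position the nearest symbol other than $*$ on a given side. This takes one upward and one downward pass through an $m$-ary tree of depth $d$. With $*$ meaning "propagate", it yields all carries or borrows. It also marks the leading non-zero digit. The number of digits has $O(\log w)$ non-constant bits, each a disjunction of these marks, at a total cost of $O_d(r\log w)$.

*Shifting.* One local step writes the shift amount in base $m$. There follows one stage for each of its $d$ digits, in which every position selects one of $m$ digits from the preceding stage.

*Multiplication.* Write
$$
x=A(\beta,\beta^m,\dots,\beta^{m^{d-1}}),
$$
where the polynomial $A$ has individual degrees below $m$ and the digits of $x$ as coefficients. Define $B$ from $y$ in the same way. The product $AB$ has individual degrees below $2m$ and coefficients at most $R\beta^2$.

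Work modulo a prime in $(R\beta^2,2R\beta^2]$. Evaluate $A$ and $B$ on $\{0,\dots,2m-1\}^d$ one variable at a time, multiply pointwise, and interpolate one variable at a time. Each local step is a product of two residues or a fixed linear combination of at most $2m$ residues. This recovers the integer coefficients of $AB$. Adding at most $2^d$ of them at a time gives
$$
xy=\sum_{j<2R}c_j\beta^j,\qquad 0\le c_j\le R\beta^2 .
$$
Let $k=O_d(\log w)$ be least with $\beta^k>R\beta^2$. Each number $\sum_{i<k}c_{bk+i}\beta^i$ is below $\beta^{2k}$, and its digits are found in a local step. Place this number at position $bk$. The numbers with even $b$ do not overlap, and neither do those with odd $b$. One addition of the two resulting integers gives $xy$. ∎

### 4.2 Floating-point arithmetic

**Lemma 4.2.** *Comparison of floats and the operations $\oplus$ and $\otimes$ are cheap.*

*Proof.* Floats are compared through their signs, exponents and significands.

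For a product, multiply the significands and add the exponents. For a sum, let $e$ be the greater exponent. If the exponents differ by more than $p+2$, return the operand with exponent $e$. This is correct because its neighbouring floats are at distance at least $\beta^{e-p-1}$, while the other operand has magnitude below $\beta^{e-p-3}$. Otherwise, align the significands and add them exactly.

It remains to round a number $\pm Z\beta^f$, where $Z$ and $f$ have $O(r)$ digits. If $Z=0$, return $0$. Otherwise, let $\ell$ be the number of digits of $Z$, and put
$$
e'=\max\{\ell+f,-E\},\qquad k=e'-p-f\ge-p .
$$
If $k\le0$, shift $Z$ left by $-k$ places. If $k>\ell$, return $0$. In the remaining case, split off the last $k$ digits of $Z$ and compare twice their value with $\beta^k$. This comparison and the last retained digit tell us whether to increment the retained part.

We now have a significand for the exponent $e'$. If it equals $\beta^p$, shift it once and increment the exponent. Return $\pm M$ if the exponent exceeds $E$. In a normalized format, replace a subnormal result by $0$. Altogether we have used boundedly many selections and operations from Lemma 4.1. ∎

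### 4.3 Iterated sums and powers

A pairwise sum has few intermediate values near its root, so we can afford large formulas for them. This lets us skip more and more levels at a time.

**Lemma 4.3.** *Fix $\varepsilon>0$, and let $n,\tau\ge2$. Both $\mathrm{SUM}_n$ and the map $x\mapsto(x^1,\dots,x^n)$ have formula circuits of size $O(\tau n w^{1+\varepsilon})$ and depth*
$$
O\big(\min\{\log n,\ \log w\cdot\lambda_\tau(n)\}\big).
$$

*Proof.* Substituting the gates of the constant-depth circuits of Lemma 4.2 into each other gives a formula of size at most $Q=w^{O(1)}$ for each output bit of $\oplus$ and $\otimes$. Hence an expression with operations nested $g$ deep has formulas of size at most $Q^g$ for each bit. Put $\gamma=\log Q$, where we may assume $\gamma\ge1$, and $H=\lceil\log n\rceil$.

For the sum, let level $\ell$ consist of the $2^{H-\ell}$ partial sums at height $\ell$. For the powers, let it consist of $x^1,\dots,x^{2^{H-\ell}}$. The sum is computed from level $0$ to level $H$, and the powers from level $H$ to level $0$. In both cases, each word is obtained from the preceding level by at most one operation.

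We compute only the levels
$$
H_0=0,\qquad H_{i+1}=\min\Big\{H,\ H_i+\max\Big(1,\Big\lfloor\frac{H_i+\log\tau}{2\gamma}\Big\rfloor\Big)\Big\}.
$$
There are at most $H$ steps. Except in the last step, $H_i+\log\tau$ grows by a factor of at least $1+1/(4\gamma)$. So the number of steps is also $O(\gamma\lambda_\tau(n))$.

Passing between levels $H_i$ and $H_{i+1}$ produces at most $2^{H-H_i}$ words. Let $g=H_{i+1}-H_i$. If $g=1$, use Lemma 4.2. Otherwise use one formula per bit, of size at most $Q^g\le\sqrt{\tau2^{H_i}}$. Each step has constant depth, and the total size is
$$
O\Big(w^{1+\varepsilon}\sum_i2^{H-H_i}\sqrt{\tau2^{H_i}}\Big)=O(\tau n w^{1+\varepsilon}). \qquad ∎
$$

## 5 Descriptive complexity for general neural networks

We now prove the results stated in the introduction.

### 5.1 From NN to BNL

**Theorem 5.1.** *Fix $\varepsilon>0$. For every $\tau\ge2$, a general neural network translates to an equivalent BNL-program with*

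- *size $O\big(\tau(NP\Omega+L)(r\beta)^{1+\varepsilon}\big)$, and*
- *computation delay $O\big(\min\{\log(\Delta\Omega),\ \log(r\beta)\,\lambda_\tau(\Delta\Omega)\}\big)$.*

*The constants depend only on $\varepsilon$.*

*Proof.* Describe a state by one word per node, together with one bit per attention node saying whether its threshold is reached. We construct a formula circuit for one update of this state.

Compute the $L$ weighted values, form the pairwise sums and add the biases. By Lemmas 4.2 and 4.3, this has size $O(\tau(N+L)w^{1+\varepsilon})$.

At each node, next compute the required powers of the result and evaluate all of the at most $P$ polynomials in parallel. Select the correct value by comparing the argument with the interval bounds. At an attention node, also compare the selected value with the threshold. This has size $O(\tau P\Omega w^{1+\varepsilon})$ per node.

A path in the circuit meets boundedly many cheap operations and selections, and at most three circuits from Lemma 4.3. The depth therefore satisfies the claimed bound for the delay.

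Apply Lemma 3.1. The words of the input and output nodes give the input and print predicates. The threshold bits are the attention predicates. The initial values of all other words and of the threshold bits are constants, supplied by base rules. ∎

### 5.2 A lower bound for the delay

For $x,y\in\{-1,0,1\}$, define
$$
x\boxplus y=\max\{-1,\min\{1,x+y\}\}.
$$
In every format, $xM\oplus yM=(x\boxplus y)M$. We show that a complete tree of these additions is hard to evaluate in few rounds.

A **pattern** of height $h$ is a sequence of $n=4^h$ **cells**, each either live or dead. A live cell has two Boolean variables $x,y$ of its own, and its value is $x+y-1$. A dead cell has value $0$. The value $V$ of the pattern is the pairwise $\boxplus$-sum of its cells. We write $\rho$ for the fraction of dead cells.

A **restriction** from one pattern to another fixes some variables so that the value of the first pattern becomes the value of the second, as a function of the remaining variables. For example, we **kill** a live cell by setting $(x,y)=(1,0)$.

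The **cost** of a Boolean function is $0$ if it depends on at most one variable. Otherwise it is the least number of leaves in a De Morgan formula for the function. Given a finite family of functions of the variables of a pattern, we write $\Gamma$ for its total cost and put $a=\Gamma/n$. We choose a minimal formula for each function of positive cost. The **load** of a cell is the number of leaves in these formulas that carry one of its variables. After each restriction, we choose minimal formulas afresh.

For a parameter $K\ge1$, our potential is $K\rho+\ln a$, with $\ln0=-\infty$. Put $\delta=1/2000$.

**Lemma 5.2.** *Suppose that $h\ge1$, $a>0$, and every cell has load at most $Ka$. Then there is a restriction to a pattern of height $h-1$ whose parameters $\rho',a'$ satisfy $\rho'\le\rho$ and*
$$
K\rho'+\ln a'\le K\rho+\ln a-\delta .
$$

*Proof.* Divide the cells into consecutive blocks of four. Each block will become one cell. A block with no live cell becomes dead. Call a block **full** if all its cells are live, and **mixed** if it has both live and dead cells.

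*Mixed blocks.* Keep a live cell of least load and kill the others. The block then has the value of the kept cell.

Let $J$ be the number of dead cells originally in mixed blocks, $W$ the total load of the mixed blocks, and $U$ the total load of the kept cells. Consider a mixed block with $j$ dead cells, total load $W_0$ and a kept cell of load $U_0$. We have $W_0\ge(4-j)U_0$, so $4U_0-W_0\le jKa$. Also $W_0\le3jKa$. Summing over the mixed blocks and writing $z=KJ/n$, we obtain
$$
\frac{4U-W}{\Gamma}\le z,\qquad \frac W\Gamma\le3z. \tag{2}
$$

*Full blocks.* Each half of a full block has four variables $u_1,\dots,u_4$. Its value is $u_1+\dots+u_4-2$, clipped to $[-1,1]$. Independently in each half, choose one variable uniformly to survive. In the left half, set exactly two of the other three variables to $1$. In the right half, set exactly one of them to $1$. These choices are uniform, and the remaining non-survivors are set to $0$.

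If the survivors are $u$ and $u'$, the halves have values $u$ and $u'-1$. The block has thus become a live cell with variables $u,u'$.

We have defined a random restriction with $\rho'=\rho-J/n$. Hence
$$
K\rho'=K\rho-z. \tag{3}
$$
Every variable in a full block survives with probability $1/4$. For distinct variables $x,y$ in full blocks and $b\in\{0,1\}$,
$$
\Pr[x\text{ survives and }y\text{ is set to }b]\ge\tfrac1{16}. \tag{4}
$$
Indeed, the probability is at least $\frac14\cdot\frac13$ if they lie in the same half, and at least $\frac14\cdot\frac34\cdot\frac13$ otherwise.

*Shrinkage.* Let $\ell$ be a leaf in one of the minimal formulas. One value of its variable makes the parent of $\ell$ constant, and so removes the sibling subformula. That subformula does not contain the variable of $\ell$. Otherwise we could substitute the opposite value there and obtain a smaller formula for the same function.

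Choose a shallowest leaf of the sibling subformula as the **target** of $\ell$. A leaf $t$ is the target of at most two leaves. One may be its own sibling. If there were two others, the lower one would be shallower than $t$ and would lie in the sibling subformula of the higher one, contradicting the choice of targets.

There are thus at least $\Gamma/2$ targets. Pair each with one leaf that targets it, and discard the pairs in which either leaf belongs to a mixed block. At most $2W$ pairs are discarded. By (4), the target of each remaining pair stays in the restricted formula with probability at most $\frac14-\frac1{16}$. The new total cost $\Gamma'$ therefore satisfies
$$
\mathbb E[\Gamma']\le\frac{\Gamma-W}{4}+U-\frac1{16}\max\Big\{0,\frac\Gamma2-2W\Big\}.
$$
Fix a restriction for which $\Gamma'$ is at most its expectation. Since $a'=4\Gamma'/n$, the bounds (2) give
$$
\frac{a'}a\le1+z-\max\Big\{0,\frac18-\frac{3z}2\Big\}.
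$$
If $z\le1/24$, then $\ln(a'/a)\le z-1/16$. If $z>1/24$, then
$$
\ln(a'/a)-z\le\ln(1+z)-z\le\ln\tfrac{25}{24}-\tfrac1{24}<-\delta .
$$
Together with (3), this proves the lemma. ∎

We now iterate the lemma until an entire family of functions is trivial.

**Lemma 5.3.** *Consider a pattern of height $h$ with dead fraction $\rho$, and a family of total cost at most $t4^h$. Let $t,K\ge1$. There is a restriction to a pattern of some height $h-k$ and dead fraction $\rho'$ such that*
$$
K\rho'+\delta k\le K\rho+\ln(tK)+2,
$$
*and either $k=h$ or every restricted function depends on at most one variable.*

*Proof.* While the height is positive and $a>1/K$, make the following move. If some cell has load greater than $Ka$, kill it. Otherwise apply Lemma 5.2. The process terminates because each move removes a live cell or lowers the height.

A killing move increases $K\rho$ by $K/n$, where $n$ is the current number of cells. It removes more than a fraction $K/n$ of the total cost, so $K/n<1$ and $\ln a$ decreases by at least $K/n$. Hence the quantity
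$$
K\cdot(\text{dead fraction})+\delta\cdot(\text{height lost})+\ln a
$$
never increases. Initially it is at most $K\rho+\ln t$.

Before the last move we have $\ln a>-\ln K$. At that time, the first two terms sum to at most $K\rho+\ln(tK)$. The last move adds at most $1$ to their sum. The resulting bound also holds if there are no moves.

If the height is still positive, then $a\le1/K$. Kill all cells of positive load. There are at most $n/K$ of them, so the sum increases by at most another $1$. Every function that had positive cost is now constant. ∎

**Theorem 5.4.** *For every format, every non-constant activation function $\alpha$ and every $n=4^h$, $h\ge1$, there is a single neuron with $2n$ inputs, unit weights and activation function $\alpha$ such that every equivalent BNL-program with computation delay $T$ has size at least*
$$
n^{1+6000^{-T}}/(60T).
$$

*Proof.* Take $x_0$ and $\kappa$ from (1). The network has $2n$ input nodes, each joined with weight $1$ to one output node of bias $x_0$. The output node is an attention node with threshold $-M$, so the network outputs in every round.

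Start with the pattern of height $h$ whose cells are all live. For each cell $(x,y)$, give the corresponding two input nodes the values $xM$ and $(y-1)M$. In round $1$, the network outputs $\alpha(x_0\oplus VM)$.

Consider an equivalent program of size $s$ and delay $T$. It has input predicates for every input node, so $s\ge n$. The value of a predicate in a given round is a function of the variables of the pattern. In round $0$, each such function depends on at most one variable. By (1), some print predicate has value $f(V)$ in round $T$, where $f(0)\ne f(\kappa)$.

In a pattern with two live cells, $f(V)$ depends on at least two variables. To see this, kill the other cells, and fix one variable in each of the two cells so that both range over $\{0,\kappa\}$. Then $V=\kappa$ exactly when at least one of them has value $\kappa$, and $V=0$ otherwise.

We restrict the pattern in $T$ stages. Let $h_j$ and $\rho_j$ be its height and dead fraction after $j$ stages. We maintain the invariant that either $h_j=0$ or all predicate values in round $j$ depend on at most one variable. Put
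$$
t_j=s/4^{h_j},\qquad B_j=\ln(8Tt_j)+2,\qquad K_j=8TB_j .
$$
If $h_j>0$, the values in round $j+1$ arise by substituting literals and constants into the bodies. Their total cost is thus at most $s$. Apply Lemma 5.3 with $t_j$ and $K_j$, and let $k_j=h_j-h_{j+1}$. If $h_j=0$, do nothing and put $k_j=0$. Either way the invariant is preserved. Since $\ln(t_jK_j)+2=B_j+\ln B_j\le2B_j$, we have
$$
\rho_{j+1}-\rho_j+\frac{\delta k_j}{8TB_j}\le\frac1{4T}.
$$
Summing over $j<T$ and using $\rho_0=0$ gives
$$
\rho_T\le\frac14,\qquad \sum_{j<T}\frac{k_j}{B_j}\le\frac{2T}\delta. \tag{5}
$$
If $h_T>0$, then at least three cells are live. In that case $f(V)$ depends on two variables, contrary to the invariant. Hence $\sum_jk_j=h$.

Now $B_{j+1}=B_j+k_j\ln4$. By (5) and the inequality of arithmetic and geometric means,
$$
\ln n\le B_T=B_0\prod_{j<T}\Big(1+\frac{k_j\ln4}{B_j}\Big)
\le B_0\Big(1+\frac{2\ln4}\delta\Big)^T\le6000^TB_0 .
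$$
Thus $\ln(8Ts/n)+2\ge6000^{-T}\ln n$. The theorem follows because $8e^2<60$. ∎

### 5.3 From BNL to NN

In this subsection, fix a format $\mathcal F(p,q,\beta)$ with its subnormal numbers, a non-constant $\alpha$, and $x_0,\kappa$ as in (1). Constants may depend on these choices.

The idea is to evaluate a rule inside the sum of a single neuron. A **term** is a binary tree of additions $\oplus$ with leaves $y\otimes c$, where $c$ is a float and $y$ is a variable or a value of $\alpha$. Negating all weights negates a term, so we may also use $\ominus$. Let $\mathcal C$ be the set of values of terms without variables. It contains $0$ and the values of $\alpha$, and it is closed under $\oplus$ and $\ominus$. Its members may be used as constants in terms.

We use three elementary properties of the format:

- Distinct floats have a non-zero rounded difference.
- The gaps between consecutive non-negative floats are non-decreasing.
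- For $0<c<M$, the successor of $c$ is at most $2c$, and hence $c\oplus c>c$.

Part (b) of the next lemma is needed because an input bit is held by just one node, which a neuron can read only once.

**Lemma 5.5.** *Let $y_0\ne y_1$ be values of $\alpha$.*

*(a) Some term in one variable has value $0$ at $y_0$ and value $M$ at $y_1$. In particular, $M\in\mathcal C$.*

*(b) Some term $\theta(z)$ with a single occurrence of $z$ satisfies $\alpha(x_0\oplus\theta(y_0))\ne\alpha(x_0\oplus\theta(y_1))$.*

*Proof.* One of $\pm(z\ominus y_0)$ is $0$ at $y_0$ and positive at $y_1$. Repeatedly replacing this term by its sum with itself proves (a).

For (b), consider the terms $\eta$ with one occurrence of $z$ such that $\eta(y_0)=0$ and $\eta(y_1)>0$. Choose one for which $g=\eta(y_1)$ is greatest. Note that $g\in\mathcal C$. The sequence
$$
c_0=0,\qquad c_{j+1}=c_j\oplus g
$$
lies in $\mathcal C$, is non-decreasing, and stabilizes at some $c\ge g$. The term $c_j\oplus\eta$ has values $c_j$ and $c_{j+1}$ at $y_0$ and $y_1$.

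Suppose that $c<M$. Since $c\oplus g=c$, all gaps above $c$ are at least $2g$. Since $c\oplus0<c\oplus c$, there is a $j$ with $e=c\oplus c_j<e'=c\oplus c_{j+1}$. The term
$$
\big(c\oplus(c_j\oplus\eta)\big)\ominus e
$$
then has values $0$ and $e'\ominus e\ge g\oplus g>g$. This contradicts the choice of $g$, so $c=M$.

By (1), the sequence $\alpha(x_0\oplus\kappa c_j)$ is not constant. Choose $j$ such that it changes between $j$ and $j+1$, and put $\theta=\kappa(c_j\oplus\eta)$. ∎

To keep the number of nodes linear, we need a supply of exact constants. Put $v=\beta^{E-1-p}$ and $B=\beta^pv$. All multiples of $v$ in $[-B,B]$ and all multiples of $\beta v$ in $[-M,M]$ are floats. The gaps equal $v$ in $[B/\beta,B]$ and $\beta v$ in $[B,M]$.

**Lemma 5.6.** *If $p\ge3$, then every float that is a multiple of $v$ belongs to $\mathcal C$.*

*Proof.* Let $y$ be a non-zero value of $\alpha$, and let $\mu=\beta^{-E-p}$ be the least positive float. Choose the least positive float $c$ with $|y|\otimes c>0$. If $c=\mu$, then $|y|c<\beta^{-p}\le v$. Otherwise its predecessor $c^-$ satisfies $c\le2c^-$ and $|y|c^-\le\mu/2$, so again $|y|c\le v$. Thus $\mathcal C$ contains a number in $(0,v]$.

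Starting from this number, iterate $x\mapsto x\oplus x$. Until $M$ is reached, each step increases the number. The factor is less than $3$, and it is at most $2$ when $\beta=2$. The sequence therefore contains some $u\in(v/2,3v/2)$ and some $A\in[B/\beta,B)$. It follows that
$$
v=(A\oplus u)\ominus A\in\mathcal C .
$$
Repeated exact additions of $v$, then of $\beta v$, and negation give all the required floats. ∎

We use two classical results in the next proof. By Spira [16], a De Morgan formula with $k$ leaves has an equivalent one of depth $O(1+\log k)$. By Gilbert and Moore [8], for positive weights $k_1,\dots,k_j$ with sum $k$, there is a binary tree with $j$ ordered leaves whose $i$th leaf has depth at most $\log(k/k_i)+2$.

**Lemma 5.7.** *There are floats $o_0,o_1$ with $\alpha(x_0\oplus o_0)<\alpha(x_0\oplus o_1)$ for which the following holds. Let $y_0\ne y_1$ be values of $\alpha$, and let $\varphi$ be a De Morgan formula with $k$ leaves. Then some term $\theta_\varphi$ of depth $O(1+\log k)$ satisfies*
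$$
\theta_\varphi(y_{b_1},\dots,y_{b_n})=o_{\varphi(b_1,\dots,b_n)}
$$
*for all Boolean inputs. If $p\ge3$, the term has $O(k)$ leaves.*

*Proof.* It suffices to find $o_0,o_1$ with different activation values. Their order can be reversed by applying the construction to $\neg\varphi$.

*Arbitrary precision.* Represent false by $0$ and true by $M$. Lemma 5.5(a), applied in both orders, gives terms for the literals. Disjunction is $x\oplus y$, and conjunction is $M\ominus((M\ominus x)\oplus(M\ominus y))$. Apply these to a balanced version of $\varphi$ and multiply the weights by $\kappa$. By (1), the outputs $0$ and $\kappa M$ have different activation values.

*Precision at least three.* Balancing can increase the number of leaves, so here we use three truth values and read each literal only once. Measure numbers in units of $v$, so that $B=\beta^p$ and $M=\beta^{p+1}-\beta$. Put $G=2\beta$. Since $p\ge3$,
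$$
2G\le B,\qquad 3G\le M,\qquad B+G\le M .
$$
All constants below belong to $\mathcal C$ by Lemma 5.6.

For floats $z,\gamma$ that are multiples of $\beta$, with $\gamma\ge0$, saturation gives
$$
\min(z,\gamma)=\big(z\oplus(M-\gamma)\big)\ominus(M-\gamma).
$$
By symmetry, $\max(z,-\gamma)$ is also given by a term that reads $z$ once.

For an integer $j$ with $G\le j<2G$, put $A_j=B+G-1-j$ and consider
$$
z\mapsto(z\oplus A_j)\ominus A_j .
$$
This map fixes $0$ and $-G$, because both operations are then exact. It sends $j$ to $j+1$, because $B+G-1$ rounds to $B+G$. Indeed, for $\beta\ge3$ this is the unique nearest float, and for $\beta=2$ it is selected by the tie rule.

Composing these maps sends $G$ to $2G$ and fixes $0$ and $-G$. Each of them in fact fixes every integer in $[-2G,0]$, since its sum with $A_j$ lies in $[-B,B]$. Their mirror images therefore send $-G$ to $-2G$ and fix $0$ and $2G$. We obtain a term that reads $z$ once and equals $2z$ on $\{-G,0,G\}$.

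Consequently, the operation
$$
x\circ y=\max\big(\min(2x+y,G),-G\big)=
\begin{cases}x&\text{if }x\ne0,\\ y&\text{if }x=0\end{cases}
$$
on $\{-G,0,G\}$ is given by a term that reads each argument once. This operation is associative.

Represent false by $-G$ and true by $G$. Terms for literals are obtained from Lemma 5.5(a) by applying $z\mapsto\min(z,2G)\ominus G$. Starting at the root of $\varphi$, always move to a child with at least as many leaves as its sibling, until a literal $\ell$ is reached. Let $\varphi_1,\dots,\varphi_j$ be the subformulas hanging from this path, from the top down. Each $\varphi_i$ has $k_i\le k/2$ leaves. Put
$$
f_i=\begin{cases}\min(\varphi_i,0)&\text{if the parent of }\varphi_i\text{ is }\wedge,\\
\max(\varphi_i,0)&\text{if it is }\vee.\end{cases}
$$
If $\varphi_i$ determines its parent, then $f_i$ is the value of that parent. Otherwise $f_i=0$. Hence
$$
\varphi=f_1\circ\dots\circ f_j\circ\ell .
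$$
Bracket this product by the Gilbert–Moore tree for the weights $k_1,\dots,k_j,1$, and treat the $\varphi_i$ recursively. Each literal is used once, and there are $O(k)$ operations. By induction, their nesting depth is at most $4\log k$, since
$$
\log(k/k_i)+3+4\log k_i\le4\log k\qquad\text{for }1\le k_i\le k/2 .
$$
Every operation reads its arguments once, so the resulting term has $O(k)$ leaves and depth $O(1+\log k)$.

Finally, apply $z\mapsto\min(\max(z,0),\beta)$ to obtain values in $\{0,\beta\}$. By (1), there is an $i$ with $0\le i\beta<M$ such that $o_0=\kappa i\beta$ and $o_1=\kappa(i+1)\beta$ have different activation values. Add $i\beta$ and multiply the weights by $\kappa$. ∎

**Theorem 5.8.** *Fix a format with subnormal numbers and a non-constant activation function $\alpha$. For every $\tau\ge2$, a BNL-program of size $s$ with rule bodies of size at most $m$ translates to an equivalent general neural network with $\alpha$ at each node, $O(\tau s)$ nodes and edges, and computation delay $O(\lambda_\tau(m))$. If the fraction precision is at least $3$, then the number of nodes is $O(s)$, whatever $\tau$ is.*

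*Proof.* Choose an integer $c\ge2$ such that the terms of Lemma 5.7 have depth at most $c\log k+O(1)$. Apply Lemma 3.2 with this $c$. We simulate the resulting program with delay $2$.

First add a predicate $Z$ that is initially true and has the rule $Z :- Z$. Replace $\top$ by $Z$ in the other bodies, and conjoin each of them with $Z$. The runs are unaffected, but the all-false state is now a fixed point of the rules.

Encode bits by $\sigma(b)=\alpha(x_0\oplus o_b)$. Apply Lemma 5.5(b) to $\sigma(0),\sigma(1)$ to obtain a term $\theta_*$, and put
$$
y_b=\alpha\big(x_0\oplus\theta_*(\sigma(b))\big).
$$
Then $y_0\ne y_1$. For each body $\psi$, take the term $\theta_\psi$ from Lemma 5.7 for these two values.

*The nodes.* Each rule $X :- \psi$ has a **state node**, with bias $x_0$, that evaluates $\theta_\psi$. Each occurrence of a variable $Y$ in this term is supplied by its own **copy node**. The copy node has bias $x_0$ and evaluates $\theta_*$ on the state node of $Y$.

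Each occurrence of a fixed value $\alpha(b)$, at a state node or a copy node, is supplied by its own **constant node**. This node has no in-neighbours, bias $b$ and initial value $\alpha(b)$. Edge weights are the weights at the corresponding leaves.

*The order of summation.* Pad every term with zero leaves to a complete binary tree of the same depth, and number the leaf positions from left to right. For each position $j$, create one **dummy node** of rank $j$, with no in-neighbours. It supplies every padding zero in position $j$ through an edge of weight $0$.

The rank of a copy node or constant node is the position of the one leaf that it supplies. The rank of every state node is the position of the variable in the padded $\theta_*$. Order all nodes by rank, with the state nodes in the order of their predicates. A node whose padded term has $2^D$ leaves now has exactly one in-neighbour of each rank $1,\dots,2^D$. Its pairwise sum is therefore exactly the intended term.

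*The run.* Initialize the state nodes according to the input and the base rules. Initialize every copy node to $y_0$. In each round, the copy nodes receive the truth values of the state nodes, and the state nodes apply the rules to the truth values of the copy nodes. By induction, the state nodes encode round $t$ of the program in round $2t$, and they are all false in odd rounds.

The state nodes inherit the input, print and attention status of their predicates. Since $\sigma(0)<\sigma(1)$, the attention threshold $\sigma(1)$ gives exactly the required output rounds.

*The size.* The numbers of nodes and edges are $O(\sum_\psi|\psi|^c)=O(\tau s)$. There are $O(\max_\psi|\psi|^c)=O(s)$ dummy nodes. If $p\ge3$, the number of all other nodes is $O(\sum_\psi|\psi|)=O(s)$. ∎

The assumption on $\alpha$ cannot be weakened. With a constant activation function, the state after round $0$ does not depend on the input. Such a network cannot simulate even the rule $X :- X$ with an output in every round.

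### 5.4 Fixed parameter results and other consequences

Theorems 5.1 and 5.4 together determine the trade-off between size and delay.

**Theorem 5.9.** *Fix a format and bounds on $P$ and $\Omega$ that admit a non-constant activation function. Let $\tau\ge2$.*

- *Every general neural network has an equivalent BNL-program of size $O(\tau(N+L))$ and delay $O(\lambda_\tau(\Delta))$.*
- *For every $C\ge1$ there is a $c>0$, independent of $\tau$ and $\Delta$, such that the following holds for the networks of Theorem 5.4. Every equivalent program of size at most $C\tau(N+L)$ has delay at least $c\lambda_\tau(\Delta)$.*

*In particular, the optimal delay of a linear-size translation is $\Theta(\log\log\Delta)$.*

*Proof.* The first claim is a special case of Theorem 5.1. For the second, we have $\Delta=2n$ and $N+L\le5n$. By Theorem 5.4, the delay $T\ge1$ satisfies
$$
\log n\le6000^T\log(300\,C\tau T)\le2^{O_C(T)}\log\tau .
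$$
Hence $\lambda_\tau(\Delta)=O_C(T)$. ∎

The last two rows of the table in the introduction follow from Theorem 5.8. For one, take $\tau=2$ and use $m<2^{d+1}$. For the other, take $\tau=\max\{2,s^\varepsilon\}$.

Composing the translations also improves the replacement of activation functions. Corollary 7.7 of [1] achieves this for regular functions with $O((N+L)^2)$ nodes and delay $O(\log(N+L)\log\Delta)$.

**Corollary 5.10.** *Fix the format and the parameters $P,\Omega$ of the source networks. Fix a non-constant activation function $\alpha$ over a format with subnormal numbers and precision at least $3$. Every general neural network has an equivalent network with $\alpha$ at each node, $O(N+L)$ nodes and delay $O(\log\log\Delta)$. For every fixed $\varepsilon>0$, constant delay is possible with $O((N+L)\Delta^\varepsilon)$ nodes.*

*Proof.* Apply Theorem 5.9 with $\tau=2$ or $\tau=\max\{2,\Delta^\varepsilon\}$, respectively. Then apply Theorem 5.8 with $\tau$ equal to the size of the resulting program. The encodings compose, and the second translation multiplies the delay by a constant. ∎

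## 6 Conclusion

For a fixed format, simulating a neural network by a Boolean network of linear size takes $\Theta(\log\log\Delta)$ rounds per step in the worst case. An extra size factor $\tau$ reduces this to $\Theta(\lambda_\tau(\Delta))$. Conversely, over formats with subnormal numbers, the activation functions that can simulate all Boolean programs are exactly the non-constant ones. From three digits of precision onwards, each of them does so with linearly many nodes and constant delay.

We do not know whether constant delay in the converse direction is possible with linearly many edges. We also leave open the optimal delay when the format grows with the network, and whether Theorem 5.4 has an analogue for IEEE arithmetic [9], where overflow produces infinities.

## References

[1] V. Ahvonen, D. Heiman, A. Kuusisto. Descriptive complexity for neural networks via Boolean networks. arXiv:2308.06277. Conference version in CSL 2024; theorem numbers refer to the extended version.

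[2] E. Allender, M. Koucký. Amplifying lower bounds by means of self-reducibility. *Journal of the ACM* 57(3), 2010.

[3] P. Beame, E. Brisson, R. Ladner. The complexity of computing symmetric functions using threshold circuits. *Theoretical Computer Science* 100, 1992.

[4] P. Beame, S. Cook, H. J. Hoover. Log depth circuits for division and related problems. *SIAM Journal on Computing* 15(4), 1986.

[5] R. P. Brent. The parallel evaluation of general arithmetic expressions. *Journal of the ACM* 21(2), 1974.

[6] L. Chen, R. Tell. Bootstrapping results for threshold circuits "just beyond" known lower bounds. STOC 2019.

[7] Y. Filmus, O. Meir, A. Tal. Shrinkage under random projections, and cubic formula lower bounds for $\mathsf{AC}^0$. arXiv:2012.02210.

[8] E. N. Gilbert, E. F. Moore. Variable-length binary encodings. *Bell System Technical Journal* 38, 1959.

[9] IEEE Standard for Floating-Point Arithmetic. IEEE Std 754-2019.

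[10] R. Impagliazzo, R. Paturi, M. Saks. Size–depth tradeoffs for threshold circuits. *SIAM Journal on Computing* 26(3), 1997.

[11] G. Hwang, Y. Park, W. Lee, S. Park. Floating-point neural networks can represent almost all floating-point functions. ICML 2025.

[12] G. L. Miller, J. H. Reif. Parallel tree contraction and its application. FOCS 1985.

[13] Y. Park, G. Hwang, W. Lee, S. Park. Expressive power of floating-point neural networks with arbitrary reduction orders and inexact activation implementations. arXiv:2605.28704.

[14] R. Paturi, M. Saks. Approximating threshold circuits by rational functions. *Information and Computation* 112(2), 1994.

[15] S. Preto, M. Finger. A polynomial-size logical twin for neural networks. arXiv:2611.01146.

[16] P. M. Spira. On time-hardware complexity tradeoffs for Boolean functions. Fourth Hawaii International Symposium on System Sciences, 1971.

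[17] B. A. Subbotovskaya. Realizations of linear functions by formulas using $\vee$, $\&$, $\neg$. *Soviet Mathematics Doklady* 2, 1961.

[18] H. Vollmer. *Introduction to Circuit Complexity*. Springer, 1999.
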